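# Certified rerolls: What low-compute accuracies guarantee about test-time scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an imperfect verifier, the high-compute accuracy of Best-of-N (BoN) and Rejection Sampling (RS) cannot be predicted from low-compute observations. We ask what those observations guarantee if the resampling method may be chosen after seeing them. Given the accuracies of Best-of-1 through Best-of-$n$, we determine the largest accuracy that any selection method can guarantee, and a method that attains it. For $n=2$, the method runs RS twice and keeps the better answer, while RS and BoN may secure only $1/2$ and $2/e$ of its guarantee. For large $n$ and a regular concave ROC curve, exact data guarantee the true accuracy of Best-of-$(n^2/j_0^2)$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$. Under measurement error $\varepsilon$, the horizon has order $n\min\{n,\log(1/\varepsilon)\}$. BoN falls short of this horizon by a factor $\log n$, and RS cannot even guarantee the accuracy already observed.

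## 1 Introduction

Resampling with a verifier is a standard way to turn inference compute into accuracy. Evaluating it requires ground-truth labels, so it is natural to measure it on a few answers per query and then deploy it with many.

Dorner, Chen, Cruz and Yang [1] showed why this is risky. The accuracies of RS and BoN are determined by the base accuracy and the verifier's ROC curve, and their common limit depends on the slope of that curve at the origin. Low-compute observations barely constrain this slope: the same early scaling is compatible with limits of zero and of one [1, Propositions 3 and 7].

These counterexamples alter the verifier on a thin band of top scores, where both methods eventually put all their weight. A different method need not have this weakness. We therefore ask: **what is the highest accuracy that low-compute observations guarantee, and which method achieves it?** Our contributions are as follows:

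- We solve this minimax problem without assumptions on the ROC curve. A simple rule based on score percentiles guarantees as much as an oracle with unlimited samples (Theorem 1).
- For two observations, equivalent to the base accuracy and the area under the ROC curve (AUROC), we give the solution in closed form (Theorem 2). We find the sharp losses of RS and BoN, and extend the guarantee to intransitive judges (Propositions 1 and 2).
- We construct high-compute methods whose accuracy is exactly predictable (Proposition 3). We determine how far guarantees reach, with a sharp constant for exact data, and prove that RS and BoN are suboptimal (Theorems 3 and 4).

After related work (Section 2) and the setup (Section 3), Sections 4–6 present these results in turn. All proofs are in the appendix.

## 2 Related work

**Extrapolating Best-of-N.** Closest to our work, Fitas [2] computes the exact worst-case ambiguity of Best-of-$N$ given exact accuracies up to $n$, and shows that it is governed by $n^2/N$. Singh and Singh [3] derive identification intervals for pass@$k$. Both fix the procedure whose performance is extrapolated. We optimize over the procedure, and Theorem 3 shows that no analysis of BoN can match the result. A logarithmic extrapolation range under noise is familiar from the unseen-species problem [4].

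**Selection with imperfect verifiers.** Huang et al. [5] obtain rate-optimal regret under a mean-squared-error assumption, using weights that are a hinge function of the score. Sriraman and Block [6] show that tuned BoN and a top-quantile rule are optimal under pairwise error, up to constant or logarithmic factors. For binary correctness, our two-observation result gives the exact optimum and separates these methods. Misra et al. [7] find the best score-monotone rule when the relation between score and reward is known.

**Moment problems.** The duality behind Theorem 1 is that of Markov's $L$-problem [8]. Squared polynomial densities, and their connection to extreme zeros of orthogonal polynomials, appear in polynomial optimization [9, 10]. They supply the achievability half of Theorem 4. The converse, which must cover every method, needs a separate construction. We also use the Bernstein–Durrmeyer operator [11] and the Chebyshev approximation of monomials [12].

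## 3 Formal setup

An *instance* is a distribution over queries, each with a generator, a verifier $f$ and a binary label $y$. A single query is a special case. The *rank* of an answer $X$ is
$$x=P[f(X')>f(X)\mid X]+U\cdot P[f(X')=f(X)\mid X],$$
where $X'$ is a fresh answer to the same query and $U$ is a uniform tiebreaker. Ranks are uniform on $[0,1]$, and small ranks correspond to high scores.

The *profile* of an instance is $\eta(x)=P[y=1\mid\text{rank}=x]$, averaged over queries. Every measurable $\eta:[0,1]\to[0,1]$ is the profile of some single query. For a single query, the profile encodes the base accuracy and the ROC curve, and it is non-increasing exactly when that curve is concave.

A *rank rule* selects by ranks alone. If the selected rank has density $w$, its accuracy is $\int_0^1w\eta$.

- **RS** with expected compute $C$ has $w=C\,\mathbb I_{[0,1/C]}$.
- **BoN** has $w=\phi_N$, where $\phi_N(x)=N(1-x)^{N-1}$. We write $a_N(\eta)=\int\phi_N\eta$, so $a_1$ is the base accuracy.

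Any bounded $w$ can be implemented by accepting each sample with probability $w(x)/\|w\|_\infty$, at expected compute $\|w\|_\infty$. Like RS at a prescribed compute level, this needs score percentiles but no labels. Conversely, by Wald's identity, a method that sees only scores and has expected compute at most $C$ on a query has $w\le C$ there.

**Definition 1 (Guarantee).** Fix observations $\hat a_1,\dots,\hat a_n$ and a tolerance $\varepsilon\ge0$. A profile or instance is *consistent* if $|a_k(\eta)-\hat a_k|\le\varepsilon$ for all $k\le n$. The *guarantee* of a method is the infimum of its accuracy over consistent instances.

We assume that the set $\mathcal K$ of consistent profiles is nonempty and does not contain $\eta=0$. When $\varepsilon=0$ we drop the hats.

## 4 The Optimal Guarantee

Let
$$G=\min_{\eta\in\mathcal K}\|\eta\|_\infty .$$
No rank rule can guarantee more than $G$. Our first theorem shows that one attains it, and that other information cannot help.

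**Theorem 1.**

1. There is a polynomial $p$ of degree less than $n$, with $\int p_+=1$, such that the rank rule $w=p_+$ has guarantee $G$.
2. On some consistent instance, the generator can produce a correct answer on only a fraction $G$ of the queries. Hence no method that returns a generated answer guarantees more than $G$.
3. If $\varepsilon=0$, then $G>\max_{k\le n}a_k$ unless $a_1=\dots=a_n$. As $n\to\infty$, $G$ increases to $\|\eta\|_\infty$, where $\eta$ is the true profile.

Theorem 1 is proven in Appendix A.1. Both $G$ and $p=\sum_k\theta_k\phi_k$ come from the convex program
$$G=\max\Big\{\theta\cdot\hat a-\varepsilon\|\theta\|_1:\ \int\Big(\sum_{k\le n}\theta_k\phi_k\Big)_+\le1\Big\}.\tag{1}$$
The optimal method thus takes a signed combination of the measured samplers and discards its negative part. It uses finite compute. Part 2 covers majority voting, additional verifiers and even access to the labels.

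## 5 Two Observations

In this section, $n=2$, $\varepsilon=0$ and $a_1\le a_2$. Let $\ell=2a_1-a_2$ be the accuracy of the *worse* of two answers, and put $\sigma^2=\ell-a_1^2\ge0$. For a single query, $\sigma^2=2a_1(1-a_1)(1-\mathrm{AUROC})$.

### 5.1 What Does the AUROC Guarantee?

**Theorem 2.** We have $G=a_1^2/\ell$. It is attained by running RS twice with acceptance rate $\ell/a_1$ and returning the better-ranked output.

If $\sigma>0$ and $2\le C\le2a_1/\ell$, the best guarantee among methods that see only scores and use expected compute at most $C$ on each query is
$$\tfrac12\Big(1+Ca_1-\sqrt{(1-Ca_1)^2+C^2\sigma^2}\Big).$$

For a single query, the optimal method therefore multiplies the odds of correctness by at least $1/(2(1-\mathrm{AUROC}))$, whatever the shape of the ROC curve. With base accuracy 5% and AUROC 0.95, Best-of-2 achieves 9.3%. These data guarantee 34.4%, using fewer than 14 samples on average.

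**Proposition 1.** Optimally tuned RS guarantees at least $G/2$, and optimally tuned BoN guarantees at least $2G/e$. Neither constant can be improved.

Both results are proven in Appendix A.2. The constants favor BoN, although RS is the better method when the ROC curve is known to be concave [1, Proposition 6].

### 5.2 Pairwise Judges

The guarantee needs neither percentiles nor scores. Consider any randomized judge that picks a winner from two answers presented in random order. Its preferences may be cyclic. Let $a_2$ be the accuracy of the winner among two independent samples.

**Proposition 2.** Draw $N$ answers, compare all pairs, and let $k_i$ count the losses of answer $i$. Put $J=\lfloor(N-1)\ell/a_1\rfloor+1$. Select $i$ with probability proportional to $(J-k_i)_+$, or arbitrarily if all weights vanish. The accuracy is at least
$$\frac{Na_1^2}{a_1+(N-1)\ell}.$$

The proof is in Appendix A.3. The bound converges to $a_1^2/\ell$, so intransitivity does not lower the optimal guarantee. It has the form of the Chung–Erdős lower bound on the probability that *some* answer is correct. Adapting the argument of Dawson and Sankoff [13], we show that a correct answer can also be *selected* with this probability.

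## 6 Many Observations

### 6.1 Can Any Method Be Extrapolated?

**Proposition 3.** For all $n$ and $N$, there is a method that draws $N$ answers, uses only the order of their scores, and has these properties:

1. On every instance, its accuracy equals a fixed linear combination of $a_1,\dots,a_n$.
2. Its expected rank is at most $(j_0^2+o(1))/n^2+1/N$, where the $o(1)$ depends only on $n$.

The proof is in Appendix A.4. Best-of-$N$ has expected rank $1/(N+1)$. For $N\le n^2$, the new method is therefore as selective as BoN up to a constant, and yet exactly predictable.

### 6.2 How Far Do Guarantees Reach?

Call a profile *regular* if it is non-increasing, bounded away from 0 and 1, and satisfies
$$\eta(x)=L-\beta x+o(x)\quad(x\to0),\qquad\beta>0.$$
This holds for a concave ROC curve $\mathrm T$ that is twice continuously differentiable near zero, with $\mathrm T(0)=0$, $\mathrm T''(0)<0$ and $\mathrm T'(1)>0$. Here $L$ is the common limit of RS and BoN from [1], and $a_N=L-(\beta+o(1))/N$.

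Regularity describes only the profile that produced the data. Guarantees must still hold for all consistent instances, including non-concave ones.

**Theorem 3.** Fix a regular $\eta$ and $\gamma>0$. Suppose that $0\le\varepsilon\le n^{-1-\gamma}$ and $|\hat a_k-a_k(\eta)|\le\varepsilon/2$ for $k\le n$. Define the horizon
$$H=n\min\{n,\log(1/\varepsilon)\}.$$
As $n\to\infty$, with constants depending only on $\eta$ and $\gamma$:

1. $L-G=\Theta(1/H)$. For every $N\le H$, some method using only the order of $N$ scores guarantees $L-O(1/N)$, and the data determine its accuracy to within $o(1/H)$.
2. The best guarantee of BoN, over all fixed or independently randomized $N$, is $L-\Theta(\log n/H)$.
3. The best guarantee of RS, over all $C$, is $L-\Omega(n^{-2/3})$. This order is attained when $\varepsilon=0$.

Theorem 3 is proven in Appendix A.5. The table lists the resulting orders of the shortfall from $L$.

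| | Exact data | $\varepsilon=n^{-c}$, $c>1$ |
|---|---|---|
| Guarantee of tuned RS | $n^{-2/3}$ | at least $n^{-2/3}$ |
| Observed Best-of-$n$ | $1/n$ | $1/n$ |
| Guarantee of tuned BoN | $(\log n)/n^2$ | $1/n$ |
| Optimal guarantee | $1/n^2$ | $1/(n\log n)$ |

Under polynomially small error, extrapolating BoN gains only a constant factor, while changing the method gains an unbounded one. For exact data, we can also identify the constant.

**Theorem 4.** For a regular profile and $\varepsilon=0$,
$$\lim_{n\to\infty}n^2(L-G)=\beta j_0^2.$$

The proof is in Appendix A.6. Thus $n$ exact observations guarantee, asymptotically, precisely what Best-of-$N$ truly achieves at $N=n^2/j_0^2\approx n^2/5.78$.

### 6.3 Discrete Scores

Verifiers with finitely many score values, such as those in [1], have profiles that are flat near zero. Convergence is then exponential.

**Proposition 4.** Let $\varepsilon=0$, $0<q<1$ and $\kappa>0$. Suppose that $\eta=L$ on $[0,q]$ and $\kappa\le\eta\le L-\kappa$ on $(q,1]$. Then
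$$L-G=\Theta(n\rho^{-n}),\qquad\rho=\frac{1+\sqrt q}{1-\sqrt q}.$$

The proof is in Appendix A.7. The observed shortfall is $L-a_n=\Theta((1-q)^n)$. When the top score is rare, the guarantee improves the exponential rate from about $q$ to about $2\sqrt q$.

## 7 Discussion

Low-compute accuracies do not predict the limits of RS or BoN, but they do guarantee high-compute accuracy for suitably designed methods.

The reach depends strongly on precision. By Hoeffding's inequality, polynomially many queries with $n$ labeled answers each give a horizon of order $n\log n$. The quadratic horizon requires exponentially small error. Our converses concern mean accuracies only, and the joint pattern of labels within a query may guarantee more. That question, the sharp constant under noise, and empirical performance remain open.

## A Proofs

The functions $\phi_1,\dots,\phi_n$ span the polynomials of degree less than $n$. A perturbation orthogonal to these polynomials therefore leaves $a_1,\dots,a_n$ unchanged.

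### A.1 Proof of Theorem 1

Let $Z=\{(a_k(\eta))_{k\le n}:0\le\eta\le1\}$. This set is convex, compact by weak-* compactness, and has nonempty interior because the $\phi_k$ are linearly independent. Writing $p=\sum\theta_k\phi_k$, we have $\max_{v\in Z}\theta\cdot v=\int p_+$.

Let $B$ be the box of radius $\varepsilon$ around $\hat a$. Then $G$ is the least $c$ with $cZ\cap B\ne\emptyset$. It is attained and lies in $(0,1]$.

The box misses the interior of $GZ$, since an interior point would also lie in $cZ$ for some $c<G$. Separation gives $\theta\ne0$ with
$$\theta\cdot\hat a-\varepsilon\|\theta\|_1=\min_{v\in B}\theta\cdot v\ge G\int p_+.$$
If $\int p_+=0$, then $p<0$ almost everywhere, so $\int p\eta<0$ for every $\eta\in\mathcal K$. This contradicts the display. We may thus normalize $\int p_+=1$, which gives
$$\int p_+\eta\ge\int p\eta\ge G\qquad(\eta\in\mathcal K).$$
For a minimizing profile $\eta^\circ$, we have $G\le\int p\eta^\circ\le G\int p_+=G$. Hence $\eta^\circ=G\,\mathbb I_E$ almost everywhere, where $E=\{p>0\}$. This proves part 1. It also proves (1), because every feasible $\theta$ has objective at most $\int(\sum\theta_k\phi_k)\eta^\circ\le G$.

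For part 2, give a fraction $G$ of the queries the profile $\mathbb I_E$, and give the others no correct answers. The average profile is $\eta^\circ$.

For part 3, $a_k=G\int_E\phi_k$. This is less than $G$ unless $E$ has full measure, in which case all $a_k$ are equal. Moreover, $G$ is non-decreasing in $n$ and at most $\|\eta\|_\infty$. It is at least $\int w\eta$ for every polynomial density $w$ of degree less than $n$. Polynomial densities are $L^1$-dense among all densities, so $G\to\|\eta\|_\infty$. ∎

### A.2 Proof of Theorem 2 and Proposition 1

Consistency means $\int\eta=a_1$ and $2\int x\eta=\ell$. Put $t=\ell/a_1\le1$.

**Unlimited compute.** The better of two RS outputs has density $w=2(t-x)_+/t^2$, and
$$\int w\eta\ge\frac2{t^2}\int(t-x)\eta=\frac{2ta_1-\ell}{t^2}=\frac{a_1^2}{\ell}.$$
The consistent profile $(a_1^2/\ell)\,\mathbb I_{[0,t]}$ gives the matching upper bound.

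**Compute $C$.** Put $q=1/C$ and $z=\sqrt{(q-a_1)^2+\sigma^2}$. The assumptions give $0<z\le q\le1/2$. Let $\eta^\circ$ equal 1 on $[0,q-z]$, equal $(a_1-q+z)/(2z)\in[0,1]$ on $(q-z,q+z]$, and vanish afterwards. Direct integration shows that it is consistent. Since it is non-increasing, no density $w\le C$ achieves more on it than
$$C\int_0^q\eta^\circ=\frac{q+a_1-z}{2q},$$
which is the claimed value.

Now let $p=C(q+z-x)/(2z)$ and $w=\min\{C,p_+\}$. This density attains the above value on $\eta^\circ$. For every consistent $\eta$,
$$\int w\eta\ge\int p\eta-\int(p-C)_+.$$
The right side is the same for all consistent $\eta$, and equality holds at $\eta^\circ$. This proves Theorem 2.

**Guarantees of RS and BoN.** Since $t^{-1}\mathbb I_{[0,t]}\ge(t-x)_+/t^2$, RS guarantees $G/2$. Correct answers have mean rank $m=t/2$, and $G=a_1/(2m)$. By Jensen's inequality,
$$a_N\ge a_1N(1-m)^{N-1}=2G\cdot Nm(1-m)^{N-1}.$$
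Take $N=\lfloor1/m\rfloor$. The function $m(1-m)^{N-1}$ increases on $[1/(N+1),1/N]$, so $Nm(1-m)^{N-1}\ge(N/(N+1))^N\ge1/e$.

**Sharpness.** Take $a_1=m^2$ and $\ell=2ma_1$ with $m\to0$, so that $G=m/2$. Write $m'=m-m^2$. The indicator of the interval of length $m^2$ centered at $m$ is consistent. On it, for every $N$,
$$a_N\le m^2Ne^{-m'(N-1)}\le m^2e^{m'-1}/m'=(2/e+o(1))G.$$

Consider RS with acceptance rate $z$. If $z\le m-m^2/2$, the same profile gives accuracy zero. If $z\ge1/2$, the accuracy is at most $2a_1=o(G)$. Otherwise, by continuity, there is $v\in[0,a_1]$ for which the indicator of $[0,v]\cup[z,z+a_1-v]$ is consistent. Its first moment gives $a_1m\le a_1^2+(a_1-v)z$. The accuracy of RS is then
$$\frac vz\le\frac{a_1}z\Big(1-\frac{m'}z\Big)\le\frac{a_1}{4m'}=(1/2+o(1))G.\qquad∎$$

### A.3 Proof of Proposition 2

Any $s$ answers suffer $\binom s2$ losses among themselves, as in Landau's condition on tournament scores. Hence
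$$\sum_i(J-k_i)_+\le\max_{s\in\mathbb N}\Big(sJ-\binom s2\Big)=\frac{J(J+1)}2.$$
Also $\mathbb E\sum_iy_i=Na_1$ and $\mathbb E\sum_iy_ik_i=\binom N2\ell$. With $z=(N-1)\ell/a_1$, the accuracy is at least
$$\frac{2\,\mathbb E\sum_iy_i(J-k_i)}{J(J+1)}=\frac{Na_1(2J-z)}{J(J+1)}\ge\frac{Na_1}{1+z}.$$
The last step uses $(2J-z)(1+z)-J(J+1)=(J-z)(1-J+z)\ge0$. ∎

### A.4 Proof of Proposition 3

Let $Q_r(x)=P_r(1-2x)$ be the shifted Legendre polynomial. We use the following facts from [14].

- **(F1)** On $[0,1]$, $|Q_r|\le Q_r(0)=1$ and $|Q_r'|\le r(r+1)$. Also $\int Q_r^2=1/(2r+1)$ and $Q_r=\frac1{r!}\frac{d^r}{dx^r}[x^r(1-x)^r]$.
- **(F2)** The Gauss rule on the zeros $x_1<\dots<x_r$, with weights $\lambda_i=[x_i(1-x_i)Q_r'(x_i)^2]^{-1}$, is exact up to degree $2r-1$.
- **(F3)** Writing $x_i=\sin^2(\vartheta_i/2)$, we have $(i-\frac12)\pi\le(r+\frac12)\vartheta_i\le i\pi$ and $r\vartheta_1\to j_0$ (Theorems 6.21.2 and 8.1.2). By concavity of the sine, $x_{i+1}/x_i\le((i+1)/(i-\frac12))^2$.
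- **(F4)** If a positive density with distribution function $\Phi$ has the uniform moments up to degree $2r-1$, then $\Phi(x_i)\le\lambda_1+\dots+\lambda_i\le\Phi(x_{i+1})$ for $i<r$ (Theorem 3.41.1).

Write $\xi_r=x_1\sim j_0^2/(4r^2)$ and define
$$w_r(x)=\xi_r(1-\xi_r)\frac{Q_r(x)^2}{(x-\xi_r)^2}.$$
By (F2), this is a polynomial density of degree $2r-2$. By orthogonality and (F1),
$$\int xw_r=\xi_r,\qquad\int(x-\xi_r)^2w_r=\frac{\xi_r(1-\xi_r)}{2r+1}.\tag{2}$$

**Lemma 1.** Let $w=\sum_{k\le n}\theta_k\phi_k$ be a density. Draw $V\sim w$ and $J\sim\mathrm{Bin}(N-1,V)$, and return the $(J+1)$-th best of $N$ answers. The returned rank has mean at most $\mathbb EV+1/N$ and density $\sum_{k\le n}\theta'_k\phi_k$, where $\|\theta'\|_1\le\|\theta\|_1$.

*Proof.* The returned rank $R$ has mean $\mathbb E(J+1)/(N+1)\le\mathbb EV+1/N$. Given $V=v$, its density is $N\sum_jB_j(v)B_j(x)$, where $B_j(x)=\binom{N-1}jx^j(1-x)^{N-1-j}$. This kernel is symmetric, so the output density at $x$ equals $\mathbb E[w(R)\mid V=x]$.

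With $I\sim\mathrm{Bin}(N-1,1-x)$,
$$\mathbb E[(1-R)^m\mid V=x]=\frac{\mathbb E[(I+1)\cdots(I+m)]}{(N+1)\cdots(N+m)}.$$
The product in the numerator is a nonnegative combination of falling factorials of $I$. Its mean is therefore a polynomial in $1-x$ of degree at most $m$ with nonnegative coefficients. So each density $\phi_k$ is mapped to a convex combination of $\phi_1,\dots,\phi_k$, and linearity finishes the proof. ∎

Proposition 3 follows by applying Lemma 1 to $w_r$ with $r=\lfloor(n+1)/2\rfloor$. ∎

### A.5 Proof of Theorem 3

Put $\Delta=L-\eta$ and $\kappa=\min\{\inf\eta,1-L\}>0$. Regularity gives $\beta_-x\le\Delta(x)\le\beta_+x$ for some positive constants $\beta_\pm$. Set
$$D=\min\{n,\lceil5\log(1/\varepsilon)\rceil\},\quad\gamma'=\frac{\gamma}{10(1+\gamma)},\quad d=\lfloor\gamma'D\rfloor,\quad s=\lfloor n/d\rfloor.$$
Throughout, $n$ is large. Then $D\ge5\log n$ and $nD\asymp sd^2\asymp H$. For $\varepsilon>0$, we have $6^d\le6\varepsilon^{-9\gamma'}$ and $H\le\varepsilon^{-1/(1+\gamma)}\log(1/\varepsilon)$. So in all cases,
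$$6^d\varepsilon=o(1/H).\tag{3}$$

We also need a coefficient bound. If $W(u)=\sum_{k\le d}\theta_ku^k$ satisfies $|W|\le1$ on $[0,1]$, then
$$\|\theta\|_1\le6^{d+1}.\tag{4}$$
Indeed, its coefficients in the Chebyshev basis $T_k(2u-1)$ are at most 2 in absolute value, and the absolute monomial coefficients of $T_k(2u-1)$ sum to $T_k(3)\le6^k$.

**Part 1: the method.** Let $r=\lfloor(d+1)/2\rfloor$ and $V\sim w_r$, and let $w$ be the density of $1-(1-V)^{1/s}$. Its tail function is $W((1-x)^s)$, where $W$ is the distribution function of $1-V$ and has degree at most $d$. Thus $w=\sum_{k\le d}\theta_k\phi_{sk}$, with $\theta$ obeying (4).

Since $\xi_r\le1/4$, we have $w_r\le16\xi_r$ on $[1/2,1]$. On $[0,1/2]$, we have $-\log(1-v)\le2v$. Therefore
$$\int xw\le\frac{\mathbb E[-\log(1-V)]}s\le\frac{18\xi_r}s=O(1/H).$$
Apply Lemma 1 to $w$. The resulting method has true shortfall $O(1/H+1/N)$. By (3) and (4), its accuracy varies by at most $2\cdot6^{d+1}\varepsilon=o(1/H)$ over $\mathcal K$. Taking $N=\lfloor H\rfloor$ gives $L-G=O(1/H)$.

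**An undetectable perturbation.** Let $b=D/n$ and $h(x)=Q_D(x/b)\,\mathbb I[x\le b]$, and write $\omega_N=\int\phi_Nh$. For $N\le D$, $\omega_N=0$. For $N>D$, integrating by parts $D$ times using (F1) gives
$$\omega_N=\frac{N!}{D!\,(N-1-D)!}\int_0^bx^D(1-x/b)^D(1-x)^{N-1-D}dx=\mathbb E(1-Y/b)_+^D,\tag{5}$$
where $Y\sim\mathrm{Beta}(D+1,N-D)$. If $D<N\le n$, then $D\ge5\log(1/\varepsilon)$ and
$$0\le\omega_N\le\frac{n^{D+1}}{D!}\,b\,(b/4)^D\le D(e/4)^D\le\varepsilon/2.$$
Hence $\eta-th\in\mathcal K$ for all $0\le t\le\kappa$.

**Part 1: converse.** By (F1), $h\ge1/2$ on $[0,x_0]$, where $x_0=1/(2n(D+1))$. Take $t=\beta_-x_0/2$. Then $\eta-th\le L-t/2$ on $[0,x_0]$, and $\eta-th\le L-2t+t$ elsewhere. So $L-G\ge t/2=\Omega(1/H)$.

**Part 2: converse.** For every $N$,
$$L-a_N(\eta-\kappa h)\ge\frac{\beta_-}{N+1}+\kappa\omega_N.$$
If $N<8nD/\log n$, the first term is $\Omega(\log n/H)$. Otherwise $N\ge40n$, and Jensen's inequality in (5) gives
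$$\omega_N\ge(1-2n/N)^D\ge e^{-4nD/N}\ge n^{-1/2}=\Omega(\log n/H).$$
The same profile works for all $N$, so randomizing $N$ does not help.

**Part 2: achievability.** Let $M=\lfloor d^2/(5\log n)\rfloor$ and $N=sM\asymp H/\log n$. Expanding $\cos^{2M}(\vartheta/2)$ shows that
$$u^M=\mathbb E\,T_{|S|}(2u-1),\qquad S=\mathrm{Bin}(2M,1/2)-M.$$
Let $W$ collect the terms with $|S|\le d$, so that $|W|\le1$. Since $T_k$ has total variation $2k$ on $[-1,1]$, Hoeffding's inequality bounds the total variation of $u^M-W(u)$ by $4Me^{-d^2/M}\le4n^{-3}$.

Substituting $u=(1-x)^s$ and using (3) and (4), every $\eta'\in\mathcal K$ satisfies
$$|a_N(\eta')-a_N(\eta)|\le4n^{-3}+2\cdot6^{d+1}\varepsilon=o(1/H).$$
Together with $a_N(\eta)\ge L-\beta_+/N$, this proves the claim.

**Part 3: converse.** Let $z=1/C$. If $z\ge n^{-2/3}$, the true shortfall is already at least $\beta_-z/2$. Otherwise put
$$m=n+1,\qquad j=\lceil m\sqrt z\rceil\le m/2,\qquad\vartheta_0=j\pi/m,\qquad b'=z/\sin^2(\vartheta_0/2).$$
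Since $\sin(\vartheta_0/2)\ge j/m$, we have $b'\le1$.

Define $\tilde h(x)=\sin(m\vartheta)$ at $x=b'\sin^2(\vartheta/2)$ for $\vartheta\in[0,\pi]$, and $\tilde h=0$ for $x>b'$. For $0\le k\le m-2$, we have $\int_0^\pi\sin(m\vartheta)\cos(k\vartheta)\sin\vartheta\,d\vartheta=0$. So $\tilde h$ is orthogonal to polynomials of degree less than $n$, and $\eta\pm\kappa\tilde h\in\mathcal K$. Direct integration gives
$$\Big|\frac1z\int_0^z\tilde h\Big|=\frac{m\cot(\vartheta_0/2)}{m^2-1}\ge\frac1{2j}=\Omega(n^{-2/3}).$$
One of the two signs yields the bound.

**Part 3: achievability.** Let $\varepsilon=0$ and $r=\lfloor n/2\rfloor$. For $\eta'\in\mathcal K$, apply (F4) to the uniform density and to $1+\eta'-\eta$. This gives
$$x_i+\int_0^{x_i}(\eta'-\eta)\ge\lambda_1+\dots+\lambda_{i-1}\ge x_{i-1}.$$
By (F3), RS with acceptance rate $x_i$ thus has shortfall at most
$$\beta_+x_i+1-x_{i-1}/x_i=O(i^2/n^2+1/i).$$
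Take $i=\lceil n^{2/3}\rceil$. ∎

### A.6 Proof of Theorem 4

Keep $\Delta$, $\kappa$ and $\beta_-$ from Appendix A.5, and fix $\delta\in(0,1/2)$.

**Achievability.** For some constant $A$, $\Delta(x)\le(\beta+\delta)x+Ax^2$. With $r=\lfloor(n+1)/2\rfloor$, the rule $w_r$ has the same accuracy on all consistent profiles. By (2),
$$L-G\le\int w_r\Delta\le(\beta+\delta)\xi_r+O(n^{-3}).$$
Hence $\limsup n^2(L-G)\le(\beta+\delta)j_0^2$.

**Converse.** A Gauss rule reproduces polynomial integrals while placing no mass near zero. We smooth it into a bounded density and use it to lower the top of the profile.

Let $\beta'=(1-\delta)\beta$ and $\beta''=(1-\delta/2)\beta$. Choose an integer $K$, independent of $n$, so large that
$$\beta''x(1-x)^K\le\Delta(x)\ \text{ on }[0,1],\qquad\frac{64\beta}{\delta K}\le\kappa.\tag{6}$$
The first condition can be met because $\Delta(x)/x\to\beta$ at zero and $\Delta(x)\ge\beta_-x$ everywhere.

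Let $r=\lceil(n+K+1)/2\rceil$, and let $b$ be uniform on $[1-\delta,1]$. The measure with mass $b\lambda_i$ at each point $bx_i$ integrates polynomials of degree at most $2r-1$ exactly over $[0,b]$. Its average over $b$ has density
$$g(x)=\sum_{i:\,(1-\delta)x_i\le x\le x_i}\frac{\lambda_ix}{\delta x_i^2}.$$
Thus $g$ and $\chi(x)=P[b\ge x]$ have the same moments up to degree $2r-1\ge n+K$. Also $g=0$ below $t=(1-\delta)\xi_r$.

By (F3) and (F4), $\lambda_1+\dots+\lambda_i\le x_{i+1}\le16x_i$ for $i<r$. The bound $16x_i$ also holds for $i=r$, since $x_r\ge1/2$. Consequently,
$$g(x)\le\frac1{\delta x}\sum_{x_i\le2x}\lambda_i\le\frac{32}\delta.$$

Define
$$h(x)=\beta'(x-t)(1-x)^K\big(\chi(x)-g(x)\big).$$
It is orthogonal to polynomials of degree less than $n$. For large $n$, we have $t\le1/K$, so (6) gives $|h|\le\beta(t+1/K)\cdot32/\delta\le\kappa$. Hence $\eta+h\in\mathcal K$.

Since $(x-t)g\ge0$, $\chi\le1$, and $\chi=1$ on $[0,t]$, we have $h\le\beta'(x-t)(1-x)^K$. Using (6) and $(1-x)^K\ge1-Kx$,
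$$L-(\eta+h)\ge\Big(1-\frac{\beta'}{\beta''}\Big)\beta_-x+\beta't(1-Kx)\ge\beta't$$
for all $x$, once $t$ is small enough. Therefore $L-G\ge(1-\delta)^2\beta\xi_r$, where $\xi_r\sim j_0^2/n^2$. Letting $\delta\to0$ in both bounds completes the proof. ∎

### A.7 Proof of Proposition 4

The map $u(x)=(1+q-2x)/(1-q)$ sends $[q,1]$ onto $[-1,1]$ and sends $0$ to $u_0=(\rho+\rho^{-1})/2$.

For achievability, take $w\propto T_r(u(x))^2$ with $r=\lfloor(n-1)/2\rfloor$. The data determine its accuracy. Before normalization, it is at most 1 on $[q,1]$. It is $\Omega(\rho^n)$ on $[0,1/n]$, because $T_r(u)\ge\frac12(u+\sqrt{u^2-1})^r$ for $u\ge1$. Its mass outside $[0,q]$, and hence its shortfall, is $O(n\rho^{-n})$.

For the converse, write $u=\cos\vartheta$ on $[q,1]$ and define
$$h=-t\ \text{ on }[0,q],\qquad h=\frac{2t}\pi\sum_{k=1}^n\frac{T_k(u_0)-1}k\sin(k\vartheta)\ \text{ on }(q,1].$$
Since $T_k'(\cos\vartheta)=k\sin(k\vartheta)/\sin\vartheta$, we have $\int_{-1}^{u_0}h\,T_k'\,du=0$ for $1\le k\le n$. These derivatives span the polynomials of degree less than $n$.

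On $(q,1]$, $|h|=O(t\rho^n/n)$. We may therefore choose $t=\Theta(n\rho^{-n})$ with $|h|\le\kappa/2$ everywhere. Then $\eta+h$ is consistent and bounded by $L-t$. ∎
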